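# Minimax estimation of the Spectral-Grassmann Wasserstein metric between dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-Grassmann optimal transport (SGOT) compares dynamical systems through the eigenvalues and spectral projectors of their transfer operators. Germain et al. (2026a) introduced it as a metric on non-defective operators of finite rank. They estimated it at the rate $n^{-(\alpha-1)/(2\alpha+2\beta)}$, where $\alpha$ and $\beta$ are the usual source and capacity exponents. We extend the metric to defective operators and to a class of infinite-rank operators, and we determine its minimax estimation rate. A cross-fitted estimator has error $n^{-(\alpha-1)/(2\alpha+\beta)}$, even with repeated eigenvalues or Jordan blocks. For mutually regular systems with separated modes, its error is the square of this quantity. Both rates are optimal. For reversible systems, the discarded spectrum need not be small. We also prove that no plug-in estimator can improve on the earlier rate.

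## 1 Introduction

Many learning problems take entire dynamical systems as inputs, for example when trajectories must be clustered or a change of regime detected. Transfer operators give these inputs a linear description whose leading spectrum records the slow time scales and modes. The operators are unknown, so any distance between them has to be inferred from observed transitions.

**Comparing dynamical systems.** Existing distances compare operators through kernels (Ishikawa et al., 2018) or transport their eigenvalues (Redman et al., 2024). Appendix A discusses the literature further. The SGOT metric of Germain et al. (2026a) transports eigenvalues and eigenspaces jointly. Their Theorem 1 states the metric property for non-defective operators of bounded rank. Their Theorem 2 evaluates the metric at two reduced-rank estimators and bounds the error by

$$
n^{-\frac{\alpha-1}{2(\alpha+\beta)}}\ln(2/\delta) \tag{1}
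$$

with probability $1-\delta$. The proof treats simple eigenvalues. It also needs the discarded part of each operator to have norm $O(n^{-\alpha/(2\alpha+2\beta)})$, which eventually fails for any fixed system of infinite rank.

**Contributions.** Section 3 strengthens both theorems.

- Theorem 1 gives a **basis-free metric that allows Jordan blocks and infinite rank**. It equals SGOT on finite-rank operators with simple nonzero eigenvalues.
- Theorem 2, our main result, replaces the rate in (1) by $\varepsilon_n=n^{-(\alpha-1)/(2\alpha+\beta)}$. For mutually regular systems whose modes are $\Delta$ apart, the same estimator attains $\varepsilon_n^2/(\Delta+\varepsilon_n)$. For reversible systems, a spectral gap replaces the condition on the discarded part.
- Theorem 3 shows that these rates are **minimax optimal**, and that **no plug-in estimator beats (1)**.

For $\alpha=2$ and $\beta=1/2$, the rate improves from $n^{-1/5}$ to $n^{-2/9}$, and to $n^{-4/9}$ in the separated case.

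## 2 Background

**Linear evolution operators.** Let $(x,y)$ be consecutive states of a stationary Markov chain on $\mathcal X$ with invariant law $\pi$. The time lag is our unit of time. The transfer operator $Af=\mathbb E[f(y)\mid x=\cdot\,]$ is a contraction on $L^2_\pi$. It is self-adjoint if the chain is reversible.

**Spectral decomposition.** Hilbert spaces are complex, and $(a\otimes b)h=\langle b,h\rangle a$. For operators, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Hilbert–Schmidt (HS) product. Let $T$ be compact, with distinct nonzero eigenvalues $\nu_j$ and Riesz projectors $Q_j$. We put $m_j=\operatorname{rank}Q_j$ and $\lambda_j=\log\nu_j$, using the principal value. We call $B_j=TQ_j$ the *blocks* of $T$.

**Learning transfer operators.** Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel satisfying $\kappa(x,x)\le1$. Write $\kappa_x=\kappa(\cdot,x)$, and let $S:\mathcal H\to L^2_\pi$ be the canonical map. The covariance operators are

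$$
C=\mathbb E\,\kappa_x\otimes\kappa_x=S^*S,\qquad C_{xy}=\mathbb E\,\kappa_x\otimes\kappa_y=S^*AS .
$$

Hats denote empirical averages, and $C_\gamma=C+\gamma I$. The ridge estimator is $\widehat G=\widehat C_\gamma^{-1}\widehat C_{xy}$ (Kostic et al., 2022).

**Optimal transport.** For $p\ge1$, the Wasserstein distance $W_p$ is a metric on the probability measures with finite $p$-th moment on a complete separable metric space (Villani, 2009, Chapter 6). For discrete measures with ground distances $c_{ij}$, it is the minimum of $(\sum_{ij}\mathbf P_{ij}c_{ij}^p)^{1/p}$ over couplings $\mathbf P$.

## 3 Cross-fitted Spectral-Grassmann optimal transport

**Problem setting and assumptions.** We compare two systems $k\in\{1,2\}$, and omit $k$ from statements that concern each of them. Fix $\alpha\in(1,2]$, $\beta\in(0,1]$, $g>0$ and $M\ge1$, and set

$$
\gamma=n^{-\frac2{2\alpha+\beta}},\qquad \varepsilon_n=\gamma^{\frac{\alpha-1}2}=n^{-\frac{\alpha-1}{2\alpha+\beta}} .
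$$

**(A1, Sampling)** The datasets $\mathcal D_1,\mathcal D_2$ are independent. Each consists of $2n$ i.i.d. pairs $(x,y)$ from its system.

**(A2, Leading spectrum)** $A$ has distinct isolated eigenvalues $\nu_1,\dots,\nu_\ell$ whose Riesz projectors $P_j$ have total rank $r<\infty$. With $P=\sum_jP_j$ and $A_0=A(I-P)$,

$$
|\nu_j|\ge\|A_0\|+5g,\qquad |\nu_i-\nu_j|\ge5g\ \ (i\ne j),\qquad \operatorname{dist}(\nu_j,(-\infty,0])\ge5g .
$$

The last condition keeps the logarithm continuous.

**(A3, Source and capacity)** $P=SJ$, where $J=C^{(\alpha-1)/2}V$ and $\|V\|\le M$. Also, $\operatorname{tr}C(C+\tau I)^{-1}\le M\tau^{-\beta}$ for all $\tau>0$.

The range of $J$ is orthogonal to $\ker S$, so $J=JP$. The operator $T=JAS$ satisfies $ST=PAS$ and represents the leading dynamics on $\mathcal H$. The idempotents $Q_j=JP_jS$ commute with $T$, and $T=\sum_jTQ_j$. Moreover, $S$ conjugates $T$ on $\operatorname{Ran}Q_j$ to $A$ on $\operatorname{Ran}P_j$. Hence the nonzero eigenvalues of $T$ are the $\nu_j$, with Riesz projectors $Q_j$.

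**(A4, Leakage)** With $\Pi=SC_\gamma^{-1}S^*$, we have $\omega:=\|P(I-\Pi)A_0\|\le M\varepsilon_n$.

The next assumption is needed only for the faster rate.

**(A5, Mutual regularity)** $P_k^*=S_kC_k^{(\alpha-1)/2}V_k'$ and $J_k=C_{3-k}^{(\alpha-1)/2}V_k''$, where $\|V_k'\|,\|V_k''\|\le M$.

The following observations hold after enlarging $M$ if necessary.

1. *The setting of (1).* Assumption (A3) follows from the source condition and the eigenvalue decay $\lambda_i(C)\lesssim i^{-1/\beta}$ used by Germain et al. (2026a). For $\beta=1$, use $\operatorname{tr}C\le1$. Their hypothesis on the $r$-th generator eigenvalue enters their proof as $\|A_0\|\lesssim n^{-\alpha/(2\alpha+2\beta)}$, with the retained eigenvalues and gaps treated as constants. This gives the first condition of (A2) for large $n$. It also gives (A4), since $\omega\le M\|A_0\|$ and $\frac{\alpha}{2\alpha+2\beta}\ge\frac{\alpha-1}{2\alpha+\beta}$.

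2. *Normal operators.* Since $(I-\Pi)S=\gamma SC_\gamma^{-1}$, the first half of (A5) gives
$$
\omega\le M\sup_{\tau\ge0}\frac{\gamma\tau^{\alpha/2}}{\tau+\gamma}\le M\gamma^{\alpha/2}\le M\varepsilon_n^2. \tag{2}
$$
If $A$ is normal, then $P^*=P$, so this half of (A5) and (A4) follow from (A3). In that case $\|A_0\|$ is the spectral radius of the discarded part, and (A2) only requires it to be separated from the $|\nu_j|$.

3. *Comparable invariant laws.* If $\pi_k\le c\,\pi_{3-k}$, the Löwner–Heinz inequality gives $C_k^{\alpha-1}\preceq c^{\alpha-1}C_{3-k}^{\alpha-1}$. Douglas' factorization lemma then gives the second half of (A5).

**A metric on spectral blocks.** The original construction attaches to $\nu_j$ the span of $m_j$ products of right and left eigenvectors. When $m_j>1$, this span depends on the eigenbasis. For the identity on $\mathbb C^2$, it consists of the matrices that are diagonal in the chosen basis. We use the line $\mathbb CB_j$ instead. The HS distance between the orthogonal projectors onto two lines $\mathbb CB$ and $\mathbb CB'$ is $\sqrt2\,s(B,B')$, where

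$$
s(B,B')^2=1-\frac{|\langle B,B'\rangle|^2}{\|B\|_{\rm HS}^2\|B'\|_{\rm HS}^2}.
$$

**Theorem 1.** *Let $p\ge1$, $\eta\in(0,1)$ and $w:\mathbb C\setminus\{0\}\to(0,\infty)$. Let $\mathcal S_w$ be the set of nonzero compact operators $T$ on $\mathcal H$ such that $\sum_{|\nu_j|>\tau}B_j\to T$ weakly as $\tau\downarrow0$, and $\sum_jm_jw(\nu_j)(1+|\lambda_j|^p)<\infty$. Define a probability measure and a ground metric by*

$$
\mu(T)\propto\sum_jm_jw(\nu_j)\,\delta_{(\lambda_j,\mathbb CB_j)},\qquad
d_\eta\big((\lambda,\mathbb CB),(\lambda',\mathbb CB')\big)=\eta|\lambda-\lambda'|+\sqrt2(1-\eta)s(B,B').
$$

*Then $d_{\mathcal S}(T,T')=W_p(\mu(T),\mu(T'))$ is a metric on $\mathcal S_w$. For $w\equiv1$, the set $\mathcal S_w$ contains every nonzero finite-rank $T$ with $\operatorname{rank}T^2=\operatorname{rank}T$, and $d_{\mathcal S}$ equals SGOT whenever the nonzero eigenvalues are simple.*

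The proof is in Appendix B. The choice $w(\nu)=|\nu|^3$ covers all nonzero normal HS operators. From now on $w\equiv1$, which covers $T_1$ and $T_2$ whatever their Jordan structure.

**Metric computation.** Split each dataset into halves of size $n$, labelled $+$ and $-$.

1. On each half, compute $\widehat G$ and keep its $r$ eigenvalues of largest modulus, counted with algebraic multiplicity. Form clusters by linking eigenvalues at distance at most $2g$.
2. For each cluster, record its size $\widehat m_j$, its Riesz projector $\widehat Q_j$, the operator $\widehat B_j=\widehat G\widehat Q_j$, and the mean $\widehat\nu_j=\operatorname{tr}\widehat B_j/\widehat m_j$. Match clusters from the two halves of a dataset when their means are within $2g$.
3. Using primes for the second system, define $\widehat s_{ij}\ge0$ by
$$
\widehat s_{ij}^{\,2}=1-\operatorname{Re}\frac{\langle\widehat B_i^+,\widehat B_j'^-\rangle\,\langle\widehat B_j'^+,\widehat B_i^-\rangle}{\langle\widehat B_i^+,\widehat B_i^-\rangle\,\langle\widehat B_j'^+,\widehat B_j'^-\rangle},\qquad\text{clipped to }[0,1]. \tag{3}
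$$
4. Return $\widehat d=\min_{\mathbf P}(\sum_{ij}\mathbf P_{ij}\widehat c_{ij}^{\,p})^{1/p}$, with marginals $\widehat m_i^+/r_1$ and $\widehat m_j'^+/r_2$, and costs
$$
\widehat c_{ij}=\eta|\log\widehat\nu_i^+-\log\widehat\nu_j'^+|+\sqrt2(1-\eta)\widehat s_{ij}.
$$

If a step is undefined, return $0$. The products in (3) are computed from cross-kernel matrices, as in the original method.

**Statistical guarantees.** Let $\Delta=\min_{i,j}s(B_i,B_j')$ be the separation between the modes of $T_1$ and $T_2$. The estimator does not use $\Delta$.

**Theorem 2.** *Assume (A1)–(A4). There are $c,c'>0$, depending only on $\alpha,\beta,g,M,r_1,r_2$, with the following property. If $n\ge2$, $\delta\in(0,1)$ and $\varepsilon_n^2\ln(n/\delta)\le c$, then with probability at least $1-\delta$,*

$$
|\widehat d-d_{\mathcal S}(T_1,T_2)|\le c'\,\varepsilon_n\sqrt{\ln(2/\delta)} .
$$

*If (A5) also holds, then with the same probability,*

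$$
|\widehat d-d_{\mathcal S}(T_1,T_2)|\le c'\,\frac{\varepsilon_n^2}{\Delta+\varepsilon_n}\,\ln(2/\delta).
$$

*Sketch of proof.* Our $\gamma$ is smaller than the value behind (1). It reduces the bias of each block to $\varepsilon_n$, while the noise may have norm as large as $\varepsilon_n\gamma^{-\beta/4}$. In any fixed direction, however, the noise is only $\varepsilon_n\gamma^{\beta/4}$. Two independent errors therefore have inner product $O(\varepsilon_n^2)$, and (3) only pairs independent estimates. To handle a large $A_0$, we expand around an operator that retains the discarded dynamics and has the same leading invariant subspaces as $T$. Appendix C gives the complete proof. ∎

The theorem also applies to two independent, stationary, geometrically $\beta$-mixing trajectories of length $N$. Keeping one pair every $O(\ln(N/\delta))$ steps gives data within total variation $\delta$ of (A1), with $n\asymp N/\ln(N/\delta)$ (Yu, 1994).

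**Optimality.** The lower bounds already hold for reversible chains of rank two.

**Theorem 3.** *Fix $\alpha\in(1,2]$, $\beta\in(0,1)$, $p$ and $\eta$. There are a kernel on $[0,1]$ and constants $M,c,\Delta_0>0$ such that the following holds for all large $n$. Let $\mathcal M(\Delta_*)$ be the set of pairs of reversible systems satisfying (A1)–(A5) with $r_1=r_2=2$, $g=1/40$, $A_0=0$ and $\Delta\ge\Delta_*$.*

*(i) For every $\Delta_*\in[0,\Delta_0]$ and every estimator $\widetilde d$,*

$$
\sup_{\mathcal M(\Delta_*)}\mathbb P\Big(|\widetilde d-d_{\mathcal S}(T_1,T_2)|\ge c\,\frac{\varepsilon_n^2}{\Delta_*+\varepsilon_n}\Big)\ge\frac14 .
$$

*(ii) If $\widetilde d(\mathcal D_1,\mathcal D_2)$ is a measurable pseudometric on datasets, then*

$$
\sup_{\mathcal M(0)}\mathbb P\Big(|\widetilde d-d_{\mathcal S}(T_1,T_2)|\ge c\,n^{-\frac{\alpha-1}{2(\alpha+\beta)}}\Big)\ge\frac14 .
$$

The proof is in Appendix D. Part (i) matches Theorem 2 with no logarithmic loss in $n$. Part (ii) applies to $d_{\mathcal S}(\widehat T(\mathcal D_1),\widehat T(\mathcal D_2))$ for any estimation rule $\widehat T$. A uniform improvement on (1) therefore cannot come from a better operator estimator alone.

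## 4 Conclusion

The SGOT metric extends to arbitrary Jordan structure at nonzero eigenvalues. Cross-fitting estimates it at the minimax rate, which is polynomially faster than any plug-in rule. The procedure requires $\alpha$, $\beta$, the ranks and a lower bound on the gaps. We do not address adaptation to these quantities, or non-normal systems that violate (A2) or (A4).

## References

- A. Aue, H. Dette, G. Rice (2019). Two-sample tests for relevant differences in the eigenfunctions of covariance operators. arXiv:1909.06098.
- P. Bickel, Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.
- T. Germain, R. Flamary, V. Kostic, K. Lounici (2026a). A Spectral-Grassmann Wasserstein metric for operator representations of dynamical systems. *ICLR*. We refer to the version arXiv:2509.24920.
- T. Germain, S. Chemlal, R. Flamary, V. Kostic, K. Lounici (2026b). Geometric dictionary learning of dynamical systems with optimal transport. arXiv:2605.18276.
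- O. Hagrass, B. Sriperumbudur, B. Li (2024). Spectral regularized kernel two-sample tests. *Ann. Statist.* 52.
- Y. Ingster, I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- I. Ishikawa, K. Fujii, M. Ikeda, Y. Hashimoto, Y. Kawahara (2018). Metric on nonlinear dynamical systems with Perron–Frobenius operators. *NeurIPS*.
- O. Kachaiev, S. Villa, L. Rosasco (2026). Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399.
- V. Koltchinskii, K. Lounici (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Ann. Inst. H. Poincaré Probab. Statist.* 52.
- V. Kostic, P. Novelli, A. Maurer, C. Ciliberto, L. Rosasco, M. Pontil (2022). Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces. *NeurIPS*.
- V. Kostic, K. Lounici, P. Novelli, M. Pontil (2023). Sharp spectral rates for Koopman operator learning. *NeurIPS*.
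- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- S. Minsker (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- W. Redman et al. (2024). Identifying equivalent training dynamics. *NeurIPS*.
- C. Spearman (1904). The proof and measurement of association between two things. *Amer. J. Psychol.* 15.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- C. Villani (2009). *Optimal Transport: Old and New*. Springer.
- B. Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

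## A Related work

**Spectral transport.** The ground cost, and the strategy of embedding operators in a Wasserstein space, are due to Germain et al. (2026a). They mention, without proof, an extension that compares subspaces of Jordan blocks. Germain et al. (2026b) use spectral projectors as atoms for non-defective operators. Their oracle inequality concerns prediction with a learned dictionary in finite dimension.

**Operator learning.** Kostic et al. (2023) prove operator-norm and spectral rates for kernel estimators, and our use of regularized whitening follows this line of work. Kachaiev et al. (2026) treat a single trajectory under a well-specification assumption. These results estimate the operator itself, so Theorem 3(ii) applies to the resulting plug-in distances.

**Functionals and sample splitting.** It is classical that norms and quadratic functionals can be easier to estimate than the underlying function (Bickel and Ritov, 1988; Lepski et al., 1999). Our random-sign lower bound adapts Ingster's method (Ingster and Suslina, 2003). Hagrass et al. (2024) study optimal kernel two-sample tests, and Aue et al. (2019) compare eigenfunctions of covariance operators. Formula (3) is an operator version of Spearman's (1904) correction for attenuation. Its closest spectral antecedent is the work of Koltchinskii and Lounici (2016), who estimate the bias of a principal component from two independent subsamples.

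## B Proof of Theorem 1

Identify each line in $\mathrm{HS}(\mathcal H)$ with its orthogonal projector. Then $d_\eta$ is induced by the norm $\eta|\cdot|+(1-\eta)\|\cdot\|_{\rm HS}$ on the separable Banach space $\mathbb C\times\mathrm{HS}(\mathrm{HS}(\mathcal H))$. The summability condition gives $\mu(T)$ a finite $p$-th moment. It therefore suffices to show that $\mu$ is injective.

All weights are positive, so $\mu(T)$ determines the pairs $(\lambda_j,\mathbb CB_j)$, and hence $\nu_j=e^{\lambda_j}$. For $c\ne0$, the only nonzero eigenvalue of $cB_j$ is $c\nu_j$. Thus $B_j$ is the unique element of its line that has $\nu_j$ as an eigenvalue. The blocks determine $T$ through the weak limit.

If $\operatorname{rank}T^2=\operatorname{rank}T<\infty$, then $\mathcal H=\operatorname{Ran}T\oplus\ker T$ and $T$ is invertible on its range. Hence $T=\sum_jB_j$. If $\nu_j$ is simple, $B_j$ is a multiple of the product of its right and left eigenvectors. The atoms, weights and costs are then those of SGOT. ∎

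## C Proof of Theorem 2

### C.1 Notation and concentration

Constants in $\lesssim$ and $O(\cdot)$ depend only on $\alpha,\beta,g,M,r_1,r_2$. Let $t\ge1$ be such that $(t+\ln n)\varepsilon_n^2$ is below a sufficiently small constant. Put

$$
u=\sqrt t\,\varepsilon_n,\qquad \zeta=\sqrt{\frac{t+\ln n}{n\gamma}}+\gamma^{\alpha/2}.
$$

Since $(n\gamma)^{-1}=\varepsilon_n^2\gamma^{\beta/2}$ and $\gamma^{\beta/2}\ln n\lesssim1$, we have

$$
\gamma^{\alpha/2}\le\varepsilon_n^2,\qquad \zeta\lesssim u,\qquad \zeta\le2\gamma^{\beta/4},\qquad t+\ln n\le n\gamma,\qquad \sqrt{t/n}=u\gamma^{1/2+\beta/4}\le u^2 . \tag{4}
$$

We use two Bernstein inequalities for the centered average of $n$ i.i.d. copies of a variable $X$ with $\|X\|\le L$. Each holds with probability at least $1-2e^{-t}$.

**(B1)** If $X$ takes values in a separable Hilbert space and $\mathbb E\|X\|^2\le v$, the centered average has norm $\lesssim\sqrt{vt/n}+Lt/n$ (Pinelis, 1994).

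**(B2)** Let $X$ be an HS operator with $\mathbb EXX^*\preceq U$ and $\mathbb EX^*X\preceq U$, where $\|U\|\le v$, $\operatorname{tr}U\le vD$ and $D\ge1$. Then the centered average has operator norm $\lesssim\sqrt{v(t+\ln D)/n}+L(t+\ln D)/n$ (Tropp, 2015, Theorem 7.3.1; see Minsker, 2017, for Hilbert spaces).

Until Section C.4, we consider one half of one dataset. Set $W=C_\gamma^{1/2}$ and $\phi_x=W^{-1}\kappa_x$. Define the submultiplicative norm $\|X\|_W=\|WXW^{-1}\|$. The kernel bound and functional calculus give

$$
\|W\|\le\sqrt2,\quad \|W^{-1}\|\le\gamma^{-1/2},\quad \|SW^{-1}\|\le1,\quad \|S\|_{\rm HS}\le1,\quad \|W^{-1}C^{\frac{\alpha-1}2}\|\le\gamma^{\frac\alpha2-1}. \tag{5}
$$

Also, $\|\phi_x\|^2\le1/\gamma$, $\mathbb E\,\phi_x\otimes\phi_x=CC_\gamma^{-1}\preceq I$ and $\mathbb E\|\phi_x\|^2\le M\gamma^{-\beta}$.

Apply (B2) to $\phi_x\otimes\phi_x$ and $\phi_x\otimes\phi_y$, with $U=\gamma^{-1}CC_\gamma^{-1}$ and $L=v=D=1/\gamma\le n$. With probability at least $1-4e^{-t}$, the operators $F=W^{-1}(\widehat C-C)W^{-1}$ and $F'=W^{-1}(\widehat C_{xy}-C_{xy})W^{-1}$ satisfy

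$$
\|F\|+\|F'\|\lesssim\zeta. \tag{6}
$$

### C.2 Localizing the spectrum

Define

$$
G_0=C_\gamma^{-1}S^*A_0S,\qquad \widetilde G=T+G_0,\qquad \Xi=(\widehat C_{xy}-C_{xy})-(\widehat C-C)\widetilde G .
$$

Let $R,R_0,\widetilde R,\widehat R$ be the resolvents $(z-\cdot)^{-1}$ of $T,G_0,\widetilde G,\widehat G$. Put

$$
\Omega=\{z:\ |z|\ge\|A_0\|+g,\ \ |z-\nu_j|\ge g\text{ for all }j\}.
$$

We fix $j$ and drop it from the notation. We write $\oint$ for $\frac1{2\pi i}\oint_{|z-\nu|=g}\cdot\,dz$. This circle lies in $\Omega$.

**Lemma 1.** *On the event (6), the clusters are exactly the parts of the spectrum of $\widehat G$ in the discs $|z-\nu_j|<g$, and they have sizes $m_j$. Uniformly on $\Omega$,*

$$
\|R\|+\|R\|_W+\|\widetilde R\|_W+\|\widehat R\|_W\lesssim1,\qquad\|\widehat R-\widetilde R\|_W\lesssim\zeta .
$$

*Moreover, $\|\widehat Q-Q\|_W+\|\widehat B-B\|_W\lesssim u$.*

*Proof.* Let $X$ be either $T$ or $WTW^{-1}$. It has rank $r$, norm $O(1)$ by (5), and spectrum at distance at least $g$ from $\Omega$. The space $\operatorname{Ran}X+\operatorname{Ran}X^*$ reduces $X$ and has dimension $q\le2r$, and $X$ vanishes on its orthogonal complement. On this space,

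$$
\|(z-X)^{-1}\|\le\|z-X\|^{q-1}/|\det(z-X)| .
$$

Together with a Neumann series for large $|z|$, this bounds $\|R\|$ and $\|R\|_W$. It follows that $\|Q\|+\|Q\|_W\lesssim1$. Since $Q=QJS$, (5) gives $\|QW^{-1}\|\lesssim1$. Hence

$$
\|QX\|\lesssim\|X\|_W\qquad\text{for every bounded }X. \tag{7}
$$

Next, $\|G_0\|_W\le\|A_0\|$, and $A_0P=0$ gives $G_0J=0$. Consequently $(z-G_0)(z-T)=z(z-\widetilde G)$, so

$$
\widetilde R=zRR_0,\qquad \widetilde RQ=RQ=QR. \tag{8}
$$

On $\Omega$ we have $\|zR_0\|_W\le1/g$, which bounds $\|\widetilde R\|_W$. The same factorization applies to $T+\tau G_0$ for $\tau\in[0,1]$.

The identity $ST=PAS$ gives $C_\gamma\widetilde G=C_{xy}+\gamma T$. Since $\widehat C_\gamma=W(I+F)W$, we obtain

$$
\widehat G-\widetilde G=W^{-1}(I+F)^{-1}W^{-1}(\Xi-\gamma T). \tag{9}
$$

By (5) and (6),

$$
\|W^{-1}\Xi W^{-1}\|\le\|F'\|+\|F\|\|\widetilde G\|_W\lesssim\zeta,\qquad \gamma\|W^{-1}TW^{-1}\|\le M\gamma^{\alpha/2}. \tag{10}
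$$

Thus $\|\widehat G-\widetilde G\|_W\lesssim\zeta$. A Neumann series gives the bounds on $\widehat R$. It also shows that $\Omega$ stays in the resolvent set along the segment from $\widetilde G$ to $\widehat G$. The Riesz projectors of the discs therefore vary continuously, with constant rank, along the path from $T$ through $\widetilde G$ to $\widehat G$. All other eigenvalues of $\widehat G$ have modulus below $\|A_0\|+g$. Assumption (A2) now identifies the clusters.

Finally, $J=JP$ and $PA_0=0$ give $JSG_0=-JP(I-\Pi)A_0S$. Since $T=TJS$ and $Q=QJS$,

$$
\|TG_0\|_W+\|QG_0\|_W\lesssim\omega. \tag{11}
$$

Using $zR_0=I+G_0R_0$ and $zR=I+RT$ in (8) yields

$$
\widetilde R-R=z^{-1}G_0R_0+z^{-1}RTG_0R_0 .
$$

The first term is holomorphic on the disc around $\nu$. The second has $W$-norm $O(\omega)$ on its boundary. Integrating $\widehat R-R$ against $1$ and $z$ gives the last claim, because $\zeta+\omega\lesssim u$. ∎

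### C.3 Expansion of an estimated block

For an HS operator $H$, let $|H|_\gamma=\sqrt\gamma\,\|W^{-1}H\|_{\rm HS}$. Note that $|H|_\gamma\le\|H\|_{\rm HS}$.

**Lemma 2.** *There is an event $\mathcal E$ of probability $1-O(e^{-t})$ on which (6) holds and $\widehat B-B=Z+\Upsilon+\Theta$, with the following properties.*

*(a) $\|Z\|_{\rm HS}\lesssim u\gamma^{-\beta/4}$. For each deterministic $H$, the bound $|\langle H,Z\rangle|\lesssim u\gamma^{\beta/4}|H|_\gamma$ holds on $\mathcal E$ outside an event of probability at most $2e^{-t}$.*

*(b) $|\langle H,\Upsilon\rangle|\lesssim u|H|_\gamma$ for all $H$. In particular, $\|\Upsilon\|_{\rm HS}\lesssim u$.*

*(c) $\|\Theta\|_{\rm HS}+|\widehat\nu-\nu|\lesssim u$. Under (A5), this sum is $O(u^2)$.*

*Proof.* We freely use the equivalence of the operator and HS norms on operators of rank at most $r$.

**Decomposition.** Put

$$
\Theta=Q(\widehat B-B),\qquad \Psi=Q(I+Q-\widehat Q)^{-1}\widehat B .
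$$

By Lemma 1 and (7), the inverse exists, $\|\Theta\|_{\rm HS}\lesssim u$ and $\|\Psi\|_{\rm HS}\lesssim1$. Since $\widehat Q(I+Q-\widehat Q)=\widehat QQ$, we have $\widehat B=\widehat QQ\Psi$. Therefore

$$
\widehat B-B=\Theta+(I-Q)\widehat QQ\,\Psi .
$$

The resolvent identity and (8) give $\widehat QQ=Q+\oint\widehat R(\widehat G-\widetilde G)QR$. By (9),

$$
W(I-Q)\widehat QQ=\oint\widehat N\,W^{-1}(\Xi-\gamma T)QR,\qquad \widehat N=W(I-Q)\widehat RW^{-1}(I+F)^{-1}.
$$

The deterministic operator $N=W(I-Q)\widetilde RW^{-1}$ satisfies $\|N\|\lesssim1$ and $\|\widehat N-N\|\lesssim\zeta$. Split the integral as $\Lambda+\Lambda'$, where

$$
\Lambda=\oint NW^{-1}\Xi QR,\qquad \Lambda'=\oint(\widehat N-N)W^{-1}\Xi QR-\gamma\oint\widehat NW^{-1}TQR .
$$

Set $Z=W^{-1}\Lambda\Psi$ and $\Upsilon=W^{-1}\Lambda'\Psi$.

**Norm bounds.** Since $\widetilde GQ=B$, the operator $W^{-1}\Xi Q$ is the centered average of $\phi_x\otimes\psi$, where $\psi=Q^*\kappa_y-B^*\kappa_x$ has norm $O(1)$. By (B1) and (4), with probability at least $1-2e^{-t}$,

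$$
\|W^{-1}\Xi Q\|_{\rm HS}\lesssim\sqrt{t\gamma^{-\beta}/n}=u\gamma^{1/2-\beta/4}.
$$

Include this event in $\mathcal E$. The bound on $\|Z\|_{\rm HS}$ follows. By (4) and (10), we also have

$$
\|W\Upsilon\|_{\rm HS}\lesssim\|\Lambda'\|\lesssim\zeta u\gamma^{1/2-\beta/4}+\gamma^{\alpha/2}\lesssim u\sqrt\gamma .
$$

This proves (b).

**Directional bound.** Fix $H$ and put $H_1=W^{-1}H$. The operator $H_1^*\Lambda$ is defined on the whole sample space. It is the centered average of

$$
\oint(H_1^*N\phi_x)\otimes(R^*\psi).
$$

This variable has HS norm $\lesssim\gamma^{-1/2}\|H_1\|_{\rm HS}$. Its second moment is $\lesssim\|H_1\|_{\rm HS}^2$, because $\mathbb E\,\phi_x\otimes\phi_x\preceq I$. By (B1) and (4), with probability at least $1-2e^{-t}$,

$$
\|H_1^*\Lambda\|_{\rm HS}\lesssim\|H_1\|_{\rm HS}\sqrt{t/n}=u\gamma^{\beta/4}|H|_\gamma .
$$

Since $|\langle H,Z\rangle|\le\|H_1^*\Lambda\|_{\rm HS}\|\Psi\|_{\rm HS}$, this proves (a). No independence between $\Lambda$ and $\Psi$ is needed.

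**The term $\Theta$ under (A5).** The resolvent identity gives

$$
\Theta=\oint zRQ\,(G_0+\widehat G-\widetilde G)\widehat R .
$$

By (2) and (11), $\|QG_0\|_W\lesssim u^2$. By (9), (10) and Lemma 1,

$$
\|\widehat G-\widetilde G-C_\gamma^{-1}\Xi\|_W+\|C_\gamma^{-1}\Xi(\widehat R-\widetilde R)\|_W\lesssim\zeta^2+\gamma^{\alpha/2}\lesssim u^2 .
$$

By (7), $\Theta$ is therefore within $O(u^2)$, in operator norm, of $\oint zRQC_\gamma^{-1}\Xi\widetilde R$. The latter is the centered average of

$$
\oint z\,(RQC_\gamma^{-1}\kappa_x)\otimes\big(\widetilde R^*\kappa_y-(z\widetilde R-I)^*\kappa_x\big).
$$

The first factor has norm $O(1)$, because (A5) gives

$$
QC_\gamma^{-1}=QJPSC_\gamma^{-1}=QJV'^*C^{(\alpha+1)/2}C_\gamma^{-1}.
$$

The second factor has norm $O(\gamma^{-1/2})$ and second moment $\lesssim1+\|S\widetilde R\|_{\rm HS}^2$. To bound this moment, note that

$$
zS\widetilde R=S+S\widetilde R\widetilde G,\qquad W\widetilde G=(WJA+W^{-1}S^*A_0)S .
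$$

By (5), $\|S\widetilde R\|_{\rm HS}\lesssim1+\|\widetilde R\|_W\|W\widetilde G\|_{\rm HS}\lesssim1$. Inequality (B1) now bounds the centered average by $O(\sqrt{t/n})=O(u^2)$. Including this event in $\mathcal E$ gives $\|\Theta\|_{\rm HS}\lesssim u^2$.

**Eigenvalues.** Since $\widehat B=\widehat Q\widehat B\widehat Q$,

$$
m(\widehat\nu-\nu)=\operatorname{tr}\Theta+\operatorname{tr}\big[(I-Q)(\widehat Q-Q)\widehat B(\widehat Q-Q)(I-Q)\big].
$$

For finite-rank $X$ we have $|\operatorname{tr}X|\le\operatorname{rank}(X)\|X\|_W$. Lemma 1 thus gives $|\widehat\nu-\nu|\lesssim\|\Theta\|_{\rm HS}+u^2$, which completes (c). ∎

### C.4 Final bound on the metric

We work on the intersection of the events $\mathcal E$ for all blocks and all four halves. We apply Lemma 2(a) only $O(1)$ times, so the total failure probability remains $O(e^{-t})$.

Fix a block $B$ of $T_1$ and a block $B'$ of $T_2$, and put $s=s(B,B')$. Their HS norms lie between $5g$ and $O(1)$. Formula (3) is unchanged when a block and its two estimates are multiplied by a common nonzero scalar. We may thus rescale them to unit vectors $b,b'$ with $\langle b,b'\rangle=\sqrt{1-s^2}$. The bounds of Lemma 2 on $Z,\Upsilon,\Theta$ remain valid for the rescaled errors.

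**Products of errors.** Let $E_1,E_2$ be block errors from two different halves. Write $E_i=Z_i+E_i^\circ$, where $\|E_i^\circ\|_{\rm HS}\lesssim u$. Then

$$
\langle E_1,E_2\rangle=\langle Z_1,E_2\rangle+\langle E_1^\circ,Z_2\rangle+\langle E_1^\circ,E_2^\circ\rangle .
$$

Apply Lemma 2(a) to the first term conditionally on the second half, and to the second term conditionally on the first half. This gives

$$
|\langle E_1,E_2\rangle|\lesssim u\gamma^{\beta/4}\cdot u\gamma^{-\beta/4}+u^2\lesssim u^2. \tag{12}
$$

Lemma 2 also gives, for each fixed $H$ and each of the four errors $E$,

$$
|\langle H,E\rangle|\lesssim u\|H\|_{\rm HS}. \tag{13}
$$

**Angles.** Let $v=b'-\sqrt{1-s^2}\,b$, so that $v\perp b$ and $\|v\|_{\rm HS}=s$. Put $\widehat v^\pm=\widehat b'^\pm-\sqrt{1-s^2}\,\widehat b^\pm$. One row operation and one column operation on a $2\times2$ determinant show that one minus the ratio in (3) equals

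$$
\frac{\langle\widehat b^+,\widehat b^-\rangle\langle\widehat v^+,\widehat v^-\rangle-\langle\widehat b^+,\widehat v^-\rangle\langle\widehat v^+,\widehat b^-\rangle}{\langle\widehat b^+,\widehat b^-\rangle\langle\widehat b'^+,\widehat b'^-\rangle}.
$$

Use (12), and (13) with $H\in\{b,b',v\}$. Both factors of the denominator are $1+O(u)$. Both mixed products in the numerator are $O(u)$. Finally, $\langle\widehat v^+,\widehat v^-\rangle=s^2+O(su+u^2)$. Taking the real part and clipping cannot increase the error, so

$$
|\widehat s^{\,2}-s^2|\lesssim su+u^2 .
$$

If $s\le u$, use $|\widehat s-s|\le|\widehat s^{\,2}-s^2|^{1/2}$. Otherwise use $|\widehat s-s|\le|\widehat s^{\,2}-s^2|/s$. In both cases $|\widehat s-s|\lesssim u$.

Now assume (A5). By (5), $|b|_\gamma+|b'|_\gamma\lesssim\varepsilon_n$ for the covariance of either system. Lemma 2 then improves (13) to $O(u^2)$ for $H\in\{b,b'\}$. Together with (12), this shows that each of the four products in (3) is within $O(u^2)$ of its population value. Hence $|\widehat s^{\,2}-s^2|\lesssim u^2$. The same two cases give

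$$
|\widehat s-s|\lesssim \frac{u^2}{s+u}.
$$

**Transport.** By Lemma 1, the estimated marginals are exact. Minkowski's inequality, applied to each coupling, gives

$$
|\widehat d-d_{\mathcal S}(T_1,T_2)|\le\max_{i,j}|\widehat c_{ij}-c_{ij}| .
$$

The logarithm is $(4g)^{-1}$-Lipschitz on each disc $|z-\nu_j|\le g$. By Lemma 2(c), the right side is $O(u)$ in general and $O(u^2/(\Delta+u))$ under (A5). Taking $t=\ln(c''/\delta)$ with $c''$ sufficiently large proves Theorem 2. ∎

## D Proof of Theorem 3

In this appendix, constants depend only on $\alpha,\beta,p,\eta$. Angles between functions are measured in $\mathcal H$.

### D.1 A family of reversible chains

On $[0,1]$, let $e_0=1$ and $e_i(x)=\sqrt2\cos(\pi ix)$ for integers $i\ge1$. Define

$$
\kappa(x,x')=\sum_{i\ge0}\theta_ie_i(x)e_i(x'),\qquad \theta_i\propto(1+i)^{-1/\beta},\qquad \sum_i\theta_i=\tfrac12 .
$$

For $h=\sum_ih_ie_i$, we have $\|h\|_\infty^2\le\|h\|_{\mathcal H}^2=\sum_i|h_i|^2/\theta_i$. Put

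$$
Kh=\sum_i\theta_ih_ie_i,\qquad \|h\|_\alpha^2=\sum_i|h_i|^2\theta_i^{-\alpha}.
$$

Let $q$ be a probability density with $1/2\le q\le3/2$. Let $f$ be real, with $\int fq=0$, $\int f^2q=1$, $\|f\|_\infty\le2$ and $\|f\|_\alpha\lesssim1$. The *system $(q,f)$* has joint density

$$
q(x)q(y)\big(1+\tfrac18f(x)f(y)\big).
$$

It is reversible, with $A=1\otimes1+\frac18f\otimes f$ on $L^2_q$. The blocks of $T$ are $1\otimes Kq$ and $\frac18f\otimes K(fq)$. Its covariance satisfies $\frac12K\preceq C\preceq\frac32K$. By the three observations following (A5), any pair of these systems satisfies (A1)–(A5) with $g=1/40$, $A_0=0$ and a fixed $M$.

All functions $f$ used below are orthogonal to $1$ in $\mathcal H$. Blocks with different eigenvalues are then orthogonal, so it is optimal to match equal eigenvalues. Hence

$$
d_{\mathcal S}(T_1,T_2)=2^{1/2-1/p}(1-\eta)\,(s_0^p+s_1^p)^{1/p}, \tag{14}
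$$

where $s_0$ and $s_1$ are the values of $s$ at the eigenvalues $1$ and $1/8$. For rank-one operators,

$$
1-s(f\otimes h,f'\otimes h')^2=\cos^2(f,f')\cos^2(h,h'). \tag{15}
$$

Given an integer $D\ge8$, a small constant $c_0$ and $\sigma\in\{\pm1\}^D$, set

$$
a=c_0D^{-\frac\alpha{2\beta}},\qquad h_\sigma=\frac a{\sqrt D}\sum_{i=1}^D\sigma_ie_{D+i},\qquad f_\sigma=\sqrt{1-a^2}\,e_1+h_\sigma .
$$

Then $\|h_\sigma\|_\alpha\lesssim c_0$. The norm $\xi:=\|h_\sigma\|_{\mathcal H}\asymp c_0D^{-(\alpha-1)/(2\beta)}$ does not depend on $\sigma$. Thus $(1,f_\sigma)$ is admissible for small $c_0$.

Let $\rho_\sigma$ be its joint density, and let $\rho_0\ge1/2$ be that of $(1,e_1)$. In $L^2([0,1]^2)$,

$$
\rho_\sigma-\rho_0=\tfrac18\big(e_1(x)h_\sigma(y)+h_\sigma(x)e_1(y)\big)+O(a^2).
$$

The leading term is a linear function of $\sigma\in\mathbb R^D$ with operator norm $O(a/\sqrt D)$. Hence there is a matrix $\mathbf H$ such that

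$$
\int\frac{\rho_\sigma\rho_{\sigma'}}{\rho_0}=1+\sigma^\top\mathbf H\sigma'+O(a^3),\qquad\|\mathbf H\|\lesssim a^2/D. \tag{16}
$$

### D.2 Proof of part (i)

Take $D=\lceil n^{2\beta/(2\alpha+\beta)}\rceil$. Then $\xi\asymp c_0\varepsilon_n$ and $n^2a^4/D\le c_0^4$. Since $\alpha\ge\beta$, we also have $na^3\le c_0^3$.

**The hypotheses are close.** Let $\chi^2$ be the chi-square divergence of the uniform mixture of the $\rho_\sigma^{\otimes2n}$ from $\rho_0^{\otimes2n}$. For independent uniform $\sigma,\sigma'$, (16) and $\cosh z\le e^{z^2/2}$ give

$$
1+\chi^2\le e^{O(na^3)}\,\mathbb E\,e^{2n\sigma^\top\mathbf H\sigma'}\le\exp\big(O(na^3)+2n^2D\|\mathbf H\|^2\big)\le2
$$

for small $c_0$, which we now fix. The total variation distance is then at most $1/2$.

**The distances differ.** Let the second system be $(q,f')$, where $q=1+\tau e_3$ and $f'$ is $e_1+\tau e_2$ normalized in $L^2_q$. Here $0\le\tau\le\tau_0$, with $\tau_0$ a small constant. This system is admissible, and both $f'$ and $f'q$ lie in $\operatorname{span}(e_1,\dots,e_5)$.

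If the first system is $(1,e_1)$, then (15) gives $s_0\asymp\tau$ and $s_1\asymp\tau$. For small $\tau_0$, we have $s_1^2\le1/2$.

If the first system is $(1,f_\sigma)$, then $s_0$ is unchanged. Both $h_\sigma$ and $Kh_\sigma$ are orthogonal to $e_0,\dots,e_5$. The new value $\bar s_1$ of $s_1$ therefore satisfies

$$
1-\bar s_1^2=(1-s_1^2)\cos^2(f_\sigma,e_1)\cos^2(Kf_\sigma,Ke_1),
$$

and it does not depend on $\sigma$. Since $1-\cos^2(f_\sigma,e_1)=\xi^2/\|f_\sigma\|_{\mathcal H}^2\gtrsim\xi^2$, we obtain $\bar s_1^2-s_1^2\gtrsim\xi^2$. Hence

$$
\bar s_1-s_1\gtrsim\frac{\xi^2}{\tau+\xi}.
$$

The derivative of $s\mapsto(s_0^p+s^p)^{1/p}$ is bounded below for $s>s_1$, because $s_1\gtrsim s_0$. By (14), the two values of $d_{\mathcal S}$ differ by at least a constant times $\varepsilon_n^2/(\tau+\varepsilon_n)$.

All these pairs have $\Delta\ge c_1\tau$ for some constant $c_1>0$. Set $\Delta_0=c_1\tau_0$ and $\tau=\Delta_*/c_1$, so that they belong to $\mathcal M(\Delta_*)$. Comparing $\widetilde d$ with the midpoint of the two values defines a test of the null against the mixture. Its two error probabilities sum to at least $1/2$, so one of them is at least $1/4$. This proves (i).

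### D.3 Proof of part (ii)

Take $D=\lceil n^{\beta/(\alpha+\beta)}\rceil$. Then $na^2\le c_0^2D$ and $\xi\asymp c_0n^{-(\alpha-1)/(2\alpha+2\beta)}$.

The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides a set $\Sigma\subset\{\pm1\}^D$ of size at least $2^{D/8}$ with pairwise Hamming distances at least $D/8$. For small $c_0$, the $f_\sigma$ have equal norms and positive inner products in $\mathcal H$. For distinct $\sigma,\sigma'\in\Sigma$, (15) gives

$$
s_1^2\ge1-\cos(f_\sigma,f_{\sigma'})=\frac{\|h_\sigma-h_{\sigma'}\|_{\mathcal H}^2}{2\|f_\sigma\|_{\mathcal H}^2}\gtrsim\xi^2 .
$$

By (14), the systems $(1,f_\sigma)$, $\sigma\in\Sigma$, are at mutual distance at least $6\epsilon$ for some $\epsilon\asymp\xi$.

Suppose that $\mathbb P(|\widetilde d-d_{\mathcal S}|\ge\epsilon)<1/4$ for every pair of these systems, including identical pairs. Apply Fubini's theorem to the pair $(\sigma,\sigma)$. It yields a deterministic dataset $\mathcal D_\sigma^*$ such that the ball

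$$
\mathcal B_\sigma=\{\mathcal D:\widetilde d(\mathcal D,\mathcal D^*_\sigma)<\epsilon\}
$$

has probability greater than $3/4$ under $\rho_\sigma^{\otimes2n}$.

For $\sigma\ne\sigma'$, a union bound shows that there exist $\mathcal D\in\mathcal B_\sigma$ and $\mathcal D'\in\mathcal B_{\sigma'}$ with $\widetilde d(\mathcal D,\mathcal D')>5\epsilon$. If the two balls intersected, the triangle inequality would bound this distance by $4\epsilon$. The balls are therefore disjoint. They identify $\sigma$ from a single dataset with success probability greater than $3/4$.

On the other hand, (16) gives

$$
\mathrm{KL}(\rho_\sigma^{\otimes2n}\,\|\,\rho_0^{\otimes2n})\le2n\Big(\int\frac{\rho_\sigma^2}{\rho_0}-1\Big)\lesssim na^2\le c_0^2D .
$$

Fano's inequality bounds the average success probability of any decoder by $(O(c_0^2D)+\ln2)/\ln|\Sigma|$. This is below $3/4$ for small $c_0$ and large $n$, a contradiction. ∎
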